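# The Rayleigh-Ritz method on Krylov subspaces is quasi-optimal after a fixed delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\lambda$ be a simple eigenvalue of a real symmetric matrix, with eigenvector $x$. Suppose that a polynomial of degree $d$ equals $1$ at $\lambda$ and has modulus at most $1/2$ at the other eigenvalues. We show that every $d$ consecutive steps of the Lanczos method, in exact arithmetic, produce a Ritz vector whose error is at most six times the smallest error available in the first of these Krylov subspaces. Here the error is the sine of the angle with $x$. The eigenvalue may lie in the interior of the spectrum, and nothing is assumed about the Ritz values. For an extremal eigenvalue we obtain a sharp bound for every subspace that contains a Krylov subspace. The bound of Sleijpen, van den Eshof and Smit is its case of degree one. The delay of $d-1$ steps cannot be shortened in general. A similar bound holds for harmonic Ritz vectors if the target is near, but not equal to, $\lambda$ and the angle is small enough.

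**Key words.** symmetric matrices, Rayleigh-Ritz, Lanczos method, interior eigenvalues, harmonic Ritz vectors, a priori error bounds

**AMS subject classification.** 65F15, 65F50

## 1 Introduction

An iterative eigensolver builds a subspace and then extracts an approximate eigenvector from it, usually with the Rayleigh-Ritz method. The extracted vector can be much worse than the best vector in the subspace. For the smallest eigenvalue, Sleijpen, van den Eshof and Smit [15] determined the largest possible loss. It grows like the square root of the ratio of the spread of the spectrum to the gap. For interior eigenvalues they argued that the spectrum and the quality of the subspace do not suffice for a meaningful bound.

Their aims were a priori convergence bounds for methods such as that of Lanczos and, eventually, an understanding of interior eigenvectors. In this paper we show that on Krylov subspaces both difficulties amount to a *delay*. It is at most the number of steps in which the method is guaranteed to halve the error of the subspace, whatever the starting vector and whatever the accuracy sought.

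Let $A$ be a real symmetric matrix with eigenvalues $\lambda_1\le\dots\le\lambda_n$, $n\ge2$. A Ritz pair $(\theta,u)$ with respect to a subspace $\mathcal V$ is defined by
$$Au-\theta u\perp\mathcal V,\qquad u\in\mathcal V\setminus\{0\}.$$
We write $(\theta_1,u_1)$ for a Ritz pair with the smallest Ritz value. The Lanczos method uses the subspaces $\mathcal K_m(v)=\operatorname{span}(v,Av,\dots,A^{m-1}v)$. We assume exact arithmetic.

Fix a simple eigenvalue $\lambda$ with unit eigenvector $x$. Let $S$ be the set of the other eigenvalues and $g$ the distance from $\lambda$ to $S$. Define
$$E_d\equiv\min_{\deg p\le d,\ p(\lambda)=1}\ \max_{t\in S}|p(t)|,\qquad d_*\equiv\min\{d\mid E_d\le\tfrac12\}.$$
For a starting vector $v$ with $x^Tv\ne0$, put $\psi_j\equiv\angle(\mathcal K_j(v),x)$. The classical argument of Saad [12] gives
$$\tan\psi_{j+d}\le E_d\tan\psi_j. \tag{1}$$
So the numbers $E_d$ govern the convergence of the subspaces. We prove that they also govern the extraction.

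For $0\le E<1$ we use the notation
$$\chi\equiv\frac{1+E}{1-E},\qquad \kappa\equiv\frac{4E^2}{1-E^2},\qquad 
\Delta(\epsilon,E)\equiv\frac12(1+\epsilon)-\frac12\sqrt{(1-\epsilon)^2-\kappa\epsilon}\quad(0\le\epsilon\le1/\chi).$$
Suppose that $\lambda=\lambda_1$, that $E_d\le E$, and that $\mathcal V$ contains $\mathcal K_d(y)$ for a vector $y$ with $\epsilon=\sin^2\angle(y,x)<1/\chi$. In Section 3 we show that
$$\sin^2\angle(u_1,x)\le\Delta(\epsilon,E). \tag{2}$$
For $d=1$ and $E=E_1$ this is the bound of [15]. For the Lanczos method it implies
$$\sin\angle(u_1,x)\le\sqrt3\,\sin\psi_j\qquad\text{at every step } m\ge j+d_*-1. \tag{3}$$

Section 4 treats an arbitrary simple eigenvalue. For every $j$ there is a Ritz vector $u$ with
$$\sin\angle(u,x)\le6\sin\psi_j\qquad\text{at some step } m\in\{j,\dots,j+d_*-1\}. \tag{4}$$
In fact, at one of $d$ consecutive steps an interior eigenvector obeys the extremal bound (2) up to $\mathcal O(\epsilon^2)$, with a remainder that is uniform over all spectra with $E_d\le E$. Section 5 gives a bound for harmonic Ritz vectors that, for a suitable target and small angles, holds at every step after the delay.

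In Section 6 we show that (2) is the best bound in terms of $d$, $E$ and $\epsilon$, and that with one step less there is no bound of this kind. We also prove a converse for each individual matrix: a bounded loss for $\lambda_1$ on all subspaces containing $\mathcal K_d(y)$ forces $d$ to be at least of the order of $d_*$.

In the proofs we shift $A$ so that $\lambda=0$. For $t\in S$, the component of a vector $f$ in the eigenspace of $t$ is denoted by $f_t$.

## 2 Some known upper bounds

Let $P$ be the orthogonal projector on $\mathcal V$. Saad's bound [12] for a Ritz vector $u_l$ reads
$$\sin^2\angle(u_l,x)\le\Big(1+\frac{\|(I-P)AP\|^2}{\min_{i\ne l}|\theta_i-\lambda|^2}\Big)\sin^2\angle(\mathcal V,x).$$
It requires the other Ritz values to stay away from $\lambda$, which cannot be guaranteed in the interior of the spectrum. The extensions and refinements in [5, 8, 9] also involve such a separation. Shao [13] avoids it by replacing Rayleigh-Ritz with a randomized procedure. Our bound (4) concerns the ordinary Ritz vectors.

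For $\lambda=\lambda_1$, put $K\equiv(\lambda_n-\lambda_1)/(\lambda_2-\lambda_1)$. The standard estimate $\sin^2\angle(u_1,x)\le K\sin^2\angle(\mathcal V,x)$, combined with (1), gives bounds of Kaniel's type [6]:
$$\sin\angle(u_1,x)\le\sqrt K\,E_d\tan\psi_j\qquad\text{at step } j+d.$$
The optimal bound of [15] lowers $\sqrt K$ by at most a factor two. In terms of $d_*$, this argument needs about $\frac12d_*\log_2K$ steps to make up for the extraction, and $K$ can be arbitrarily large for fixed $d_*\ge2$. Condition numbers also enter the near-optimality bounds for Lanczos approximations of matrix functions in [1].

For indefinite linear systems, Galerkin residuals are known to be small at suitable steps; see Cullum and Greenbaum [4], Chen and Meurant [2], and Knizhnerman [7]. These results are the closest relatives of (4) that we know in the literature. They concern residuals, whereas (4) compares eigenvector errors, with an absolute constant.

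We need the main inequality of [15] in a slightly more flexible form, in which $\theta$ is only an upper bound for the Rayleigh quotient. We give a direct proof.

**Lemma 2.1.** *Let $0\le E<1$. Let $B$ be symmetric with $Bx=0$ and with its spectrum on $x^\perp$ in $[1-E,1+E]$. Let $u$ be a unit vector and $\theta>0$ a number with $u^TBu\le\theta<1-E$. If $y\perp Bu-\theta u$ and $\epsilon\equiv\sin^2\angle(y,x)<1/\chi$, then $\sin^2\angle(u,x)\le\Delta(\epsilon,E)$.*

*Proof.* Put $\delta\equiv\sin^2\angle(u,x)$ and $r\equiv Bu-\theta u$. We may assume $\delta>0$. From $(1-E)\delta\le u^TBu$ we get $\delta<1$. The identity
$$(B-\theta I)^2=\big((B-I)^2-E^2I\big)+2(1-\theta)B+(\theta^2-1+E^2)I$$
has a first term that is negative semidefinite on $x^\perp$ and equals $1-E^2$ on $x$. Therefore
$$\|r\|^2\le\theta(2-\theta)-(1-E^2)\delta .$$
Since $y\perp r$, we have $\epsilon\ge(x^Tr)^2/\|r\|^2=\theta^2(1-\delta)/\|r\|^2$. Hence
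$$\frac{1-\delta}{\epsilon}\le F(\theta)\equiv\frac2\theta-\frac{(1-E^2)\delta}{\theta^2}-1 .$$
The function $F$ increases up to its maximum at $\theta_*=(1-E^2)\delta$. If $\theta_*\ge1-E$, then $F(\theta)\le F(1-E)=\chi(1-\delta)$, which contradicts $\epsilon<1/\chi$. So $\delta<1/(1+E)$.

The inequality $(1-\delta)/\epsilon\le F(\theta_*)$ can be written as
$$\delta^2-(1+\epsilon)\delta+(1+\tfrac14\kappa)\epsilon\ge0 .$$
The discriminant is $(1-\epsilon)^2-\kappa\epsilon=(\chi-\epsilon)(1/\chi-\epsilon)\ge(1/\chi-\epsilon)^2$. The larger root is therefore at least $\frac12(1+1/\chi)=1/(1+E)$. It follows that $\delta$ is at most the smaller root, which is $\Delta(\epsilon,E)$. $\square$

As shown in [15], equality is attained in dimension three. We recall this for later use. Let $0<E<1$, $0<\epsilon<1/\chi$, and $B=\operatorname{diag}(0,1-E,1+E)$. Choose a unit vector $u$ with $\delta=\Delta(\epsilon,E)$ and with Rayleigh quotient $\theta=(1-E^2)\delta$. This is possible because $1-E^2\in[1-E,1+E]$. For the plane $\mathcal V=r^\perp$ the estimates above are equalities, so $\sin^2\angle(\mathcal V,x)=\epsilon$. The vector $u$ is a Ritz vector of this plane. It is the better of the two, since $\delta<\frac12(1+\epsilon)$.

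## 3 Sharp upper bounds for the smallest eigenvalue

In this section $\lambda=\lambda_1=0$, so that $g=\min S$ and $E_d\le E_1<1$.

If $p$ attains $E_d$, then $B=I-p(A)$ is a polynomially preconditioned matrix, with condition number at most $(1+E_d)/(1-E_d)$ on $x^\perp$. The Rayleigh-Ritz method for $A$ makes no use of $p$. We show that its first Ritz vector nevertheless satisfies the hypotheses of Lemma 2.1 for $B$.

**Lemma 3.1.** *Let $d\ge1$ and $E=E_d$. There is a polynomial $h$ of degree at most $d$ with $1-E\le h\le1+E$ on $S$ that increases strictly on $[0,g]$ from $h(0)=0$ to $h(g)=1-E$ and satisfies*
$$1\le\frac{h(t)}{h(\theta)}\le\frac t\theta\qquad\text{for all } t\in S,\ 0<\theta\le g. \tag{5}$$

*Proof.* We find an optimal polynomial $p$ and a point $c\ge g$ such that $p(g)=E$, $p(c)=-E$, and $p$ is convex and strictly decreasing on $[0,c]$.

If $S$ has at most $d$ points, then $E=0$. We take $p(t)=\prod_{s\in S}(1-t/s)$ and $c=g$.

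Otherwise $E>0$. By the alternation theorem (see, for example, [3]), the optimal $p$ takes the values $\pm E$ with alternating signs at points $t_0<\dots<t_d$ of $S$. So $p$ has $d$ simple zeros, all in $(t_0,t_d)$. By Rolle's theorem, $p$ is convex and strictly decreasing to the left of its first critical point (everywhere, if $d=1$). It follows that $p(t_0)=E$, that $t_0=g$, and that $p(t_1)=-E$. Let $c$ be the smallest point with $p(c)=-E$. For $d\ge2$, the first critical point minimizes $p$ between its first two zeros, and $t_1$ lies between these zeros. So $c$ is not beyond this critical point, as required.

Put $h=1-p$. By concavity, $h(t)/t$ is nonincreasing on $(0,c]$. For $t\in S$ with $t>c$ we have $h(t)/t\le(1+E)/c=h(c)/c$. This proves the second inequality in (5). The first follows from $h(\theta)\le1-E\le h(t)$. $\square$

**Theorem 3.1.** *Let $\lambda=\lambda_1$ be simple, $d\ge1$, and $E_d\le E<1$. Let $\mathcal V$ be any subspace that contains $\mathcal K_d(y)$, where $\epsilon\equiv\sin^2\angle(y,x)<1/\chi$. Then $\theta_1<\lambda_2$ and*
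$$\sin^2\angle(u_1,x)\le\Delta(\epsilon,E).$$

*Proof.* Since $\Delta$ and $\chi$ increase with $E$, we may take $E=E_d$. Scale $y$ so that $y=x+f$ with $f\perp x$. The condition on $\epsilon$ then reads $2E\|f\|^2<1-E$. With $h$ from Lemma 3.1, define
$$q_\theta(t)\equiv\frac{\theta}{h(\theta)}\,\frac{h(t)-h(\theta)}{t-\theta}\qquad(0<\theta\le g).$$
This is a polynomial of degree less than $d$ with $q_\theta(0)=1$. Hence $q_\theta(A)y\in\mathcal V$.

We first show that $\theta_1<g$. By (5), $0\le q_g(t)\le1$ for $t\in S\setminus\{g\}$. So for all $t\in S$,
$$(t-g)q_g(t)^2\le(t-g)q_g(t)=g\Big(\frac{h(t)}{1-E}-1\Big)\le\frac{2Eg}{1-E}.$$
For $w=q_g(A)y$ this gives
$$w^T(A-gI)w\le-g+\frac{2Eg}{1-E}\|f\|^2<0,$$
and therefore $\theta_1<g$.

If $\theta_1=0$, then $u_1$ is a multiple of $x$. Otherwise, normalize $u_1$ and put $B\equiv h(A)$ and $\theta\equiv h(\theta_1)$. Then $0<\theta<1-E$. The Galerkin condition, tested with $q_{\theta_1}(A)y$, gives
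$$0=y^Tq_{\theta_1}(A)(A-\theta_1I)u_1=\frac{\theta_1}{\theta}\,y^T(B-\theta I)u_1 .$$
By (5), the matrix $(\theta/\theta_1)A-B$ is positive semidefinite, so $u_1^TBu_1\le\theta$. Now apply Lemma 2.1. $\square$

**Corollary 3.1.** *Let $\lambda=\lambda_1$ be simple and $E_d\le E<1$. For every $y\ne0$ and every $\mathcal V\supset\mathcal K_d(y)$,*
$$\sin^2\angle(u_1,x)\le\chi\,\sin^2\angle(y,x). \tag{6}$$
*In particular, for $\mathcal V=\mathcal K_m(v)$ with $m\ge j+d-1$ we have $\sin^2\angle(u_1,x)\le\chi\sin^2\psi_j$.*

*Proof.* For $\epsilon\ge1/\chi$ there is nothing to prove. For smaller $\epsilon$ we have
$$(1-\epsilon)^2-\kappa\epsilon=(1-\epsilon/\chi)(1-\chi\epsilon)\ge(1-\chi\epsilon)^2,$$
so that $\Delta(\epsilon,E)\le\frac12(1+\chi)\epsilon\le\chi\epsilon$. For the last statement, let $y$ be the projection of $x$ on $\mathcal K_j(v)$. $\square$

The choice $d=d_*$, $E=\frac12$ gives (3). The same argument applies to block Krylov subspaces and to Krylov subspaces augmented with arbitrary vectors.

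## 4 Upper bounds for interior eigenvalues

Now let $\lambda=0$ be any simple eigenvalue. A second Ritz value may come arbitrarily close to $\lambda$ and spoil the Ritz vector at a given step. We show that this cannot happen at $d$ consecutive steps.

The first lemma will produce a residual that is small compared with the gap, however large $\|A\|$ is.

**Lemma 4.1.** *If $E_d\le E<1$, there is a polynomial $q$ of degree less than $d$ with $q(0)=1$ and $|t\,q(t)|\le4\chi g$ for all $t\in S$.*

*Proof.* After scaling, and a reflection if necessary, we have $g=1\in S$. Write an optimal polynomial as $p(t)=\prod_i(1-c_it)$. Replacing each $c_i$ by its real part does not increase $|p|$ on the real line, so we may take the $c_i$ real. Expand
$$p(t)=1-\alpha t+\gamma t^2-\cdots,\qquad \alpha=\sum c_i,\qquad \sum c_i^2=\alpha^2-2\gamma .$$
If $|\alpha|\ge\frac14(1-E)$, then $q(t)=(1-p(t))/(\alpha t)$ has the required properties.

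Suppose that $|\alpha|<\frac14(1-E)$. We claim that $\sum c_i^2\ge\frac34(1-E)$. This is clear if the sum is at least $1$. Otherwise we use $(1-c)e^c\ge1-c^2$ for $|c|<1$ and obtain
$$E\ge p(1)\ge e^{-\alpha}\prod(1-c_i^2)\ge1-|\alpha|-\sum c_i^2,$$
which proves the claim. Since $\alpha^2\le\frac1{16}(1-E)$, it follows that $|\gamma|\ge\frac{11}{32}(1-E)\ge\frac13(1-E)$. Take $q(t)=(p(t)-1+\alpha t)/(\gamma t^2)$. On $S$ we have $|t|\ge1$, so
$$|tq(t)|\le\frac{1+E+|\alpha|}{|\gamma|}\le\frac{15}{4}\chi .\qquad\square$$

For the next two lemmas we scale $v$ so that $x^Tv=1$, and we abbreviate $\mathcal K_m\equiv\mathcal K_m(v)$. Consider the linearized Galerkin problem
$$z=x+e\in\mathcal K_m,\qquad e\perp x,\qquad Az-\omega x\perp\mathcal K_m, \tag{7}$$
with unknowns $e$ and $\omega\in\mathbb R$. We first show that it has a small solution at some step, and then convert that solution into a Ritz vector. The two families of projections in the next proof are those behind SYMMLQ and MINRES [10]. Averaging over steps is in the spirit of [2, 4].

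**Lemma 4.2.** *Let $j\ge2$, $E_d\le E$, $0<E<1$, and $\tau\equiv\tan\psi_j$. If $x\notin\mathcal K_{j+d-1}$, then for some $m\in\{j,\dots,j+d-1\}$ problem (7) has a solution with*
$$\|e\|\le\frac{\tau}{\sqrt{1-E^2}},\qquad|\omega|\le\frac{4\chi g\tau}{E}\,\|e\| .$$

*Proof.* An invariant subspace that contains $v$ also contains $x$. So $\mathcal K_{j+d-1}$ is not invariant, and $v,\dots,A^{j+d-1}v$ are linearly independent. Define
$$\mathcal E_m\equiv\{e\perp x\mid x+e\in\mathcal K_m\},\quad 
\mathcal W_m\equiv\operatorname{span}(Av,\dots,A^{m-1}v),\quad 
\mathcal Z_m\equiv\operatorname{span}(A^2v,\dots,A^{m-1}v),$$
where an empty span is $\{0\}$. The set $\mathcal E_m$ is a translate of $\mathcal W_m$, and
$$A\mathcal W_m=\mathcal Z_{m+1},\qquad A\mathcal E_m=Av+\mathcal Z_{m+1}.$$
If $p(0)=1$ and $\deg p\le k$, then $p(A)\mathcal E_m\subset\mathcal E_{m+k}$.

Choose $f\in\mathcal E_j$ with $\|f\|=\tau$. Let $l_m$ and $r_m$ be the orthogonal projections of $f$ and $Av$ on $\mathcal Z_m^\perp$. Then $\|r_{m+1}\|=\min\{\|Ae\|\mid e\in\mathcal E_m\}$. Put $R\equiv4\chi g\tau/E$. Applying an optimal polynomial of degree $d$ to the minimizer in $\mathcal E_{j-1}$, and the polynomial of Lemma 4.1 to $f$, we find
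$$\|r_{j+d}\|\le E\|r_j\|,\qquad\|r_{j+d}\|\le ER .$$
Let $i\ge j$ be the smallest index with $\|r_{i+1}\|\le R$. Then $i\le j+d-1$, and either $i=j$ or $\|r_i\|>R$. In both cases
$$\|r_{j+d}\|\le E\|r_i\|. \tag{8}$$
Also, $r_i\ne0$ by linear independence.

For $i\le m\le j+d-1$, let $n_m$ be a unit vector in $\mathcal Z_{m+1}$ orthogonal to $\mathcal Z_m$. We have orthogonal decompositions
$$l_m=l_{m+1}+\zeta_mn_m,\qquad r_m=r_{m+1}+\rho_mn_m .$$
Expanding the Gram determinants $G_m\equiv\|l_m\|^2\|r_m\|^2-(l_m^Tr_m)^2\ge0$ gives
$$G_m-G_{m+1}=\|\rho_ml_{m+1}-\zeta_mr_{m+1}\|^2=\|\rho_ml_m-\zeta_mr_m\|^2. \tag{9}$$
If $\rho_m\ne0$, put $e_m\equiv l_m-(\zeta_m/\rho_m)r_m$. Since $l_m\in f+\mathcal Z_m$ and $r_m\in\mathcal W_m$, we have $e_m\in\mathcal E_m$. By construction, $e_m\perp\mathcal Z_{m+1}$.

Summing (9) over $m=i,\dots,j+d-1$ and using (8) yields
$$\sum_{\rho_m\ne0}\rho_m^2\|e_m\|^2\le G_i\le\tau^2\|r_i\|^2,\qquad
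\sum\rho_m^2=\|r_i\|^2-\|r_{j+d}\|^2\ge(1-E^2)\|r_i\|^2 .$$
Hence $\|e_m\|^2\le\tau^2/(1-E^2)$ for at least one of these $m$.

For this $m$ put $e=e_m$, $z=x+e$ and $\omega=e^TAe$. The vector $Az-\omega x=Ae-\omega x$ is orthogonal to $\mathcal W_m$, because $e\perp A\mathcal W_m$ and $x\perp\mathcal W_m$. It is orthogonal to $z$ by the choice of $\omega$. Since $z$ and $\mathcal W_m$ span $\mathcal K_m$, (7) holds. Finally, $Ae-r_{m+1}\in\mathcal Z_{m+1}$, so $\omega=e^Tr_{m+1}$. The bound on $\omega$ follows from $\|r_{m+1}\|\le\|r_{i+1}\|\le R$. $\square$

**Lemma 4.3.** *Suppose that $x\notin\mathcal K_m$ and that (7) holds with $|\omega|\le\beta g$, where $0<\beta<1$. Then there is a Ritz pair $(\theta,u)$ with respect to $\mathcal K_m$ such that*
$$\sin\angle(u,x)\le\frac{\|e\|}{1-\beta}.$$
*If the right-hand side is at most $\frac12$, then also $|\theta|\le3\beta g$.*

*Proof.* Replacing $A$ by $-A$ if necessary, assume $\omega\ge0$. Since $\mathcal K_m$ is not invariant, its Ritz values are simple and there is an eigenvalue of $A$ strictly between any two of them. This is the usual separation property of the zeros of orthogonal polynomials [16, Chapter III]. So at most one Ritz value lies in $[0,g)$. Let $k$ be its index, or any index if there is none.

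Let $u_l$ be the normalized Ritz vectors, and put $\xi_l\equiv u_l^Tx$ and $\eta_l\equiv u_l^Tz$. By (7),
$$\theta_l\eta_l=\omega\xi_l .$$
For $l\ne k$ we have $\theta_l<0$ or $\theta_l\ge g$. Hence $\omega/\theta_l\le\beta$ and $|\eta_l-\xi_l|\ge(1-\beta)|\xi_l|$. Therefore
$$\|e\|^2=\sin^2\psi_m+\sum_l(\eta_l-\xi_l)^2\ge(1-\beta)^2\Big(\sin^2\psi_m+\sum_{l\ne k}\xi_l^2\Big)=(1-\beta)^2\sin^2\angle(u_k,x).$$
Under the additional condition, $|\xi_k|\ge\frac12\sqrt3$ and $|\eta_k-\xi_k|\le\frac12$. So $|\theta_k|=\omega|\xi_k/\eta_k|\le3\beta g$. $\square$

**Theorem 4.1.** *Let $\lambda$ be any simple eigenvalue, let $x^Tv\ne0$, and let $E_d\le E$ with $0<E<1$. Let $j\ge2$ and suppose that*
$$\beta\equiv\frac{4\chi\tan^2\psi_j}{E\sqrt{1-E^2}}<1 .$$
*Then at least one of the subspaces $\mathcal K_j(v),\dots,\mathcal K_{j+d-1}(v)$ has a Ritz pair $(\theta,u)$ with*
$$\sin\angle(u,x)\le\frac{\tan\psi_j}{(1-\beta)\sqrt{1-E^2}}. \tag{10}$$
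*If the right-hand side is at most $\frac12$, then also $|\theta-\lambda|\le3\beta g$.*

*Proof.* If $x\in\mathcal K_{j+d-1}(v)$, then $(\lambda,x)$ is a Ritz pair. Otherwise combine Lemmas 4.2 and 4.3. $\square$

With $\epsilon=\sin^2\psi_j$, the square of the right-hand side of (10) is
$$\frac{\epsilon}{1-E^2}+\mathcal O(\epsilon^2)=\Big(1+\frac\kappa4\Big)\epsilon+\mathcal O(\epsilon^2)=\Delta(\epsilon,E)+\mathcal O(\epsilon^2).$$
The constants in the remainders depend on $E$ only. The next corollary has no condition on the angle.

**Corollary 4.1.** *Let $\lambda$ be any simple eigenvalue and $x^Tv\ne0$. For every $j\ge1$, at least one of $\mathcal K_j(v),\dots,\mathcal K_{j+d_*-1}(v)$ has a Ritz vector $u$ with $\sin\angle(u,x)\le6\sin\psi_j$.*

*Proof.* The cases $j=1$ and $\sin\psi_j\ge\frac16$ are trivial. In the remaining case $\tan^2\psi_j<\frac1{35}$. With $E=\frac12$ we get $\beta=16\sqrt3\tan^2\psi_j<\frac45$. The right-hand side of (10) is then at most $\frac{10}{\sqrt3}\cdot\frac6{\sqrt{35}}\sin\psi_j\le6\sin\psi_j$. $\square$

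## 5 Harmonic Ritz vectors

A harmonic Ritz pair with target $\sigma$ satisfies $Au-\theta u\perp(A-\sigma I)\mathcal V$ with $u\in\mathcal V\setminus\{0\}$. A priori bounds and a selection rule for these vectors were proposed as a research topic in [15] and were studied for general subspaces in [14, 17]. Vecharynski's bound [17] contains the condition number of $A-\sigma I$ as a factor. Lemma 4.1 gives a bound without this factor after the same delay as before.

**Theorem 5.1.** *Let $\lambda$ be any simple eigenvalue, $E_d\le E<1$, and $0<|\sigma-\lambda|\le g/3$. Let $\mathcal V\supset\mathcal K_d(y)$, where*
$$\tan\angle(y,x)\le\frac{|\sigma-\lambda|}{10\chi g}.$$
*Then exactly one harmonic Ritz value is closest to $\sigma$, and its vector $u$ satisfies*
$$\tan\angle(u,x)\le7\chi\tan\angle(y,x).$$

*Proof.* We may assume $\lambda=0$ and $\sigma=-s<0$. Put $M\equiv A+sI$ and $\tau\equiv\tan\angle(y,x)$, and scale $y=x+f$ with $f\perp x$. For $t\in S$ the ratio $\mu_t\equiv(t+s)/t$ lies in $[\frac23,\frac43]$. In particular, $AM$ is positive semidefinite.

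The numbers $\nu=1/(\theta-\sigma)$ are the Ritz values of $M^{-1}$ with respect to $M\mathcal V$, where $\nu=0$ corresponds to $\theta=\infty$. Since $M^2-sM=AM$, the largest of them is $(1-\omega)/s$, with
$$\omega\equiv\min_{w\in\mathcal V\setminus\{0\}}\frac{w^TAMw}{\|Mw\|^2}\ge0 .$$
Take $w=q(A)y$ with $q$ from Lemma 4.1. Then $\|Mw\|\ge s$, so
$$\omega s^2\le\sum_{t\in S}\mu_t\,t^2q(t)^2\|f_t\|^2\le\tfrac{64}3\chi^2g^2\tau^2\le\tfrac14s^2. \tag{11}$$
The largest $\nu$ is therefore at least $9/(4g)$. All eigenvalues of $M^{-1}$ except $1/s$ have modulus at most $3/(2g)$. By Cauchy's interlacing theorem [11], so do all other $\nu$. This proves the first claim and shows that $u$ attains the minimum $\omega$.

Write $u=\xi x+e$ with $e\perp x$. The equation $u^T(AM-\omega M^2)u=0$ and $\omega\le\frac14$ give
$$\omega s^2\xi^2=\sum_{t\in S}t^2\mu_t(1-\omega\mu_t)\|e_t\|^2\ge\tfrac59g^2\|e\|^2 .$$
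Hence $\xi\ne0$, and (11) gives $\|e\|^2/\xi^2\le\frac{192}5\chi^2\tau^2\le49\chi^2\tau^2$. $\square$

## 6 Optimality of the bounds

We start from the three dimensional example of Section 2 and insert $d-1$ Lanczos steps that make no progress.

**Theorem 6.1.** *Let $d\ge1$, $0<E<1$ and $0<\epsilon<1/\chi$. There are symmetric matrices $A_L$ of order $d+2$ and a starting vector $v$ such that, for $\lambda=\lambda_1$ and $L\to\infty$,*
$$\limsup E_d\le E,\qquad E_{d+1}=0,\qquad\sin^2\psi_2\to\epsilon .$$
*Moreover, for each $m=2,\dots,d+1$, the minimum of $\sin^2\angle(u,x)$ over the Ritz vectors of $\mathcal K_m(v)$ tends to $\Delta(\epsilon,E)$. For $d\ge2$ there are also such examples in which $\lambda$ is an interior eigenvalue.*

*Proof.* Take $B$ and the plane $\mathcal V$ from the end of Section 2. Choose an orthonormal basis $b_1,b_2,b_3$ with $b_3\perp\mathcal V$ and $b_1\perp Bb_3$. In this basis $B$ is a tridiagonal matrix $J$. We have $J_{23}\ne0$, since an invariant plane would give $\epsilon\in\{0,1\}$. Also $J_{12}\ne0$. Otherwise $b_1$ would be an eigenvector orthogonal to $x$, and the Ritz vector $b_2$ would have $\sin^2\angle(b_2,x)=\epsilon<\Delta(\epsilon,E)$. For $d=1$ take $A_L=J$. In all cases $v$ is the first coordinate vector.

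For $d\ge2$, fix a positive definite unreduced tridiagonal matrix $H$ of order $d-1$, and put $G=H^{-1}$. The corner entry $G_{1,d-1}$ is nonzero, so we can define $c\equiv-J_{23}/G_{1,d-1}$. Form the tridiagonal matrix $A_L$ by inserting the block $LH$ between the second and third coordinates of $J$, as follows:

- the entry $J_{23}$ and its transpose are removed;
- the second coordinate is coupled to the first inserted one by $L^{1/4}$;
- the last inserted coordinate is coupled to the final one by $cL^{3/4}$;
- the final diagonal entry is $J_{33}+c^2G_{d-1,d-1}L^{1/2}$.

Fix a nonreal number $\zeta$. Since $(LH-\zeta I)^{-1}=G/L+\mathcal O(L^{-2})$, the Schur complement of the inserted block in $A_L-\zeta I$ is $J-\zeta I+\mathcal O(L^{-1/2})$. Both couplings are $o(L)$. Block inversion therefore shows that
$$(A_L-\zeta I)^{-1}\to(J-\zeta I)^{-1}\oplus0,$$
with the zero block on the inserted coordinates. So three eigenpairs of $A_L$ converge to those of $J$, padded with zeros. The other $d-1$ eigenvalues tend to $+\infty$, by interlacing. In particular, $\sin^2\psi_2\to\epsilon$.

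The set $S$ has $d+1$ points, so $E_{d+1}=0$. Consider the polynomial with value $1$ at $\lambda$ and with zeros at the $d-1$ large eigenvalues and at $1$. At the two remaining points of $S$ its values tend to $\pm E$. Hence $\limsup E_d\le E$.

Since $A_L$ is unreduced, $\mathcal K_m(v)$ is spanned by the first $m$ coordinate vectors. For $2\le m\le d+1$, apply the same resolvent argument to the leading block of order $m$. It shows that two Ritz vectors converge to those of the plane $\mathcal V$. The others concentrate on the inserted coordinates and so become orthogonal to $x$. This proves the limit $\Delta(\epsilon,E)$.

If $H$ is negative definite instead, the $d-1$ large eigenvalues tend to $-\infty$. The rest of the proof applies unchanged to the eigenvalue that tends to $0$, which is now interior. $\square$

We mention three consequences. They use the continuity of $\Delta$, which allows us to start from slightly smaller values of $E$ and $\epsilon$.

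First, for every $d$, the bound of Theorem 3.1 is the smallest possible in terms of $E$ and $\epsilon$, even for the Lanczos method itself.

Second, the leading constant $1/\sqrt{1-E^2}$ in (10) cannot be lowered. For $d\ge2$ this remains true when only interior eigenvalues are considered.

Third, the delay cannot be shortened by a single step. The examples have $E_{d+1}=0$, for which our theorems use the $d+1$ subspaces $\mathcal K_2,\dots,\mathcal K_{d+2}$. In the first $d$ of these, the best Ritz vector loses a factor that tends to $(\Delta(\epsilon,E)/\epsilon)^{1/2}\ge(1-E^2)^{-1/2}$. This is arbitrarily large for $E$ close to $1$.

These examples have special spectra. The last theorem shows that $d_*$ is the right scale in (6) for every spectrum.

**Theorem 6.2.** *Fix $A$ with $\lambda=\lambda_1$ simple. Suppose that $d\ge1$ and $C\ge1$ are such that $\sin\angle(u_1,x)\le C\sin\angle(y,x)$ for all $y\ne0$ and all $\mathcal V\supset\mathcal K_d(y)$. Then $d\ge d_*/(6C)$.*

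*Proof.* Throughout, $q$ ranges over the polynomials of degree less than $d$ with $q(0)=1$.

Take $e\perp x$, $e\ne0$, and put $u=x+\gamma e$. Choose $\gamma>0$ so small that the Rayleigh quotient $\theta$ of $u$ is less than $g$. Put $r=Au-\theta u$. Then $u$ is the first Ritz vector of $\mathcal V=r^\perp$.

Let $\Psi\equiv\angle(\mathcal K_d(r),x)$, and let $y$ be the projection of $x$ on $\mathcal K_d(r)^\perp$. By the symmetry of $A$, $\mathcal K_d(y)\subset\mathcal V$. The hypothesis gives $\sin\angle(u,x)\le C\cos\Psi$, and this inequality holds trivially if $y=0$. Consequently,
$$\frac\gamma\theta\min_q\|q(A)(A-\theta I)e\|=\tan\Psi\le\frac{C}{\sin\angle(u,x)} .$$
We insert $\theta=\gamma^2e^TAe/\|u\|^2$ and $\sin\angle(u,x)=\gamma\|e\|/\|u\|$, use $t-\theta\ge(1-\theta/g)t$ on $S$, and let $\gamma\to0$. The result is
$$\min_q\|q(A)Ae\|\le C\,\frac{e^TAe}{\|e\|}. \tag{12}$$

Let $(w_t)_{t\in S}$ be a probability vector. Choose $e$ with $t\|e_t\|^2=w_t$ for $t\ne g$ and $g\|e_g\|^2=w_g+1$. Then $e^TAe=2$ and $\|e\|^2\ge1/g$, so (12) gives
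$$\min_q\sum_{t\in S}w_t\,t\,q(t)^2\le4C^2g .$$
The sum is convex in $q$ and linear in $w$. By the minimax theorem there is a single $q$ with $tq(t)^2\le4C^2g$ on all of $S$. (The infimum over $q$ is attained because $S$ is finite.)

Put $s(t)\equiv q(t)\sqrt{t/g}/(2C)$, so that $|s|\le1$ on $S$. Let $N$ be the odd integer with $4C\le N<4C+2$, and let $T_N$ be the Chebyshev polynomial of degree $N$. Since $T_N(s)/s$ is a polynomial in $s^2$,
$$p(t)\equiv q(t)\,\frac{T_N(s(t))}{N\,s(t)}$$
is a polynomial in $t$. It has $p(0)=\pm1$ and degree at most $d-1+\frac12(N-1)(2d-1)\le Nd$. On $S$ we have $|p(t)|\le2C\sqrt{g/t}/N\le\frac12$. Therefore $d_*\le Nd\le6Cd$. $\square$

Together with Corollary 3.1, this shows that for every matrix with a simple smallest eigenvalue, the least $d$ that guarantees a loss of at most $\sqrt3$ on all $\mathcal V\supset\mathcal K_d(y)$ lies between $d_*/11$ and $d_*$.

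## 7 Future research: Larger angles and block methods

For interior eigenvalues we have proved optimality only to first order in $\epsilon$. We do not know whether the exact expression $\Delta(\epsilon,E)$ is a valid bound at one of any $d$ consecutive steps. The constants in Corollary 4.1 and Theorem 5.1 have not been optimized.

Theorems 3.1 and 5.1 already apply to block Krylov subspaces. Theorem 4.1 uses a single starting vector twice: in the telescoping identity (9), and in the separation of the Ritz values. A bound for the ordinary interior Ritz vectors of the block Lanczos method would need a replacement for both.
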